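# A Short Proof that REINFORCE Converges with Any Learning Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Robertson et al. (2025) that softmax REINFORCE, run with *any* constant learning rate, converges almost surely to the optimal value of a finite-horizon Markov Decision Process (MDP). The argument rests on two observations about bandits. **First**, every parameter grows at most linearly in a clock that advances by the reciprocal of the softmax normalizer. This one bound gives exploration, and it also forces all suboptimal parameters to lie below a fixed level simultaneously, infinitely often. **Second**, after a late enough such time the noise is too small for any suboptimal arm to catch up. The proof never ranks the suboptimal arms, so ties and drifting rewards need no separate treatment. Its only probabilistic tool is the strong law of large numbers for martingales.

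## 1 Introduction

REINFORCE (Williams, 1992) is the basic policy gradient method of reinforcement learning (RL). It samples an episode and moves the policy parameters along an unbiased estimate of the gradient of the return. With a horizon of one it becomes the stochastic gradient bandit algorithm (Sutton and Barto, 2018).

Analyses based on smoothness need a small learning rate (Mei et al., 2023; Klein et al., 2024). Mei et al. (2024) removed this restriction for bandits with distinct mean rewards, and Robertson et al. (2025) extended the result to ties and to finite-horizon MDPs. Their theorem is easy to state, but its proof is long. We reprove it in full, with ties, any initialization and any learning rate. There are three contributions:

i) We bound the parameters in terms of the softmax normalizer (Lemma 3.2). Exploration follows in a few lines.

ii) We use the same bound to prove convergence in bandits (Theorem 3.4), with no concentration inequality, stopping time, nonlinear potential, or induction over reward levels. The means may vary arbitrarily, provided a fixed set of arms eventually beats the rest by a margin.

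iii) We apply this one bandit theorem at each state of an MDP to obtain the convergence of REINFORCE (Theorem 4.2). The almost sure $O(\log T/T)$ rate for the average suboptimality also follows (Theorem B.1).

Several ingredients come from earlier work. **(i)** From Robertson et al. (2025) we take the use of the conserved sum of parameters to prove exploration, the drift of the sum of optimal parameters, and the forward and backward inductions that reduce MDPs to bandits. Comparing cumulative drift with cumulative noise follows Mei et al. (2024). **(ii)** For small learning rates, Lattimore (2026a,b) bounds the parameters from below and uses conservation to bound the optimal ones from above. Jia and Ouyang (2026) do likewise, and also prove convergence at any learning rate for a diffusion model without ties. Lemma 3.2 is a variant of this device. Their bounds are in terms of elapsed time, whereas ours keeps the normalizer, which is what makes Proposition 3.6 possible. **(iii)** Liu et al. (2026) already avoid ranking the arms in a bandit analysis with a single optimal arm, by combining a barrier argument with a Borel–Cantelli proof of exploration. Here both roles fall to Lemma 3.2 and a short induction on time. **(iv)** Showing that iterates return to a region infinitely often and are eventually trapped there is a classical plan in stochastic approximation (Kushner and Clark, 1978).

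## 2 Challenges of Suboptimal Arms

### 2.1 The Cost of Eliminating Arms in Order

The sum of the optimal parameters drifts upward and is easy to control. The difficulty is that a suboptimal parameter also drifts upward whenever its arm is better than the current policy.

Robertson et al. (2025) therefore eliminate arms one reward level at a time, starting from the worst (their Lemma B.3 and Proposition 3.4). Each level takes two inductions on time, both based on a time-uniform Freedman inequality, and a stopped supermartingale to handle ties within the level. Exploration has a separate proof, which studies how one parameter can overtake another. The analysis must then be adapted to drifting rewards before it applies to MDPs.

### 2.2 Comparing Two Clocks

We split the arms into just two groups, optimal and suboptimal. Let $p_t$ be the probability of the optimal group and $Z_t$ the softmax normalizer, and consider the clocks

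$$\tau_t=\sum_{i<t}1/Z_i,\qquad \Gamma_t=\sum_{i<t}p_i(1-p_i).$$

An arm with a negative parameter has probability at most $1/Z_t$, so no parameter can fall faster than a multiple of $\tau_t$. The parameters have a constant sum, so none can rise faster either. On the other hand, the sum of the optimal parameters rises in proportion to $\Gamma_t$.

If the largest parameter in each group tended to infinity, then $\Gamma_t/\tau_t$ would tend to infinity, contradicting these two facts. So the suboptimal parameters are all below a fixed level at arbitrarily late times. At such a time the policy is nearly optimal, and no suboptimal parameter drifts upward. Section 3 makes this precise and shows that the situation persists.

## 3 The Bandit Setting

### 3.1 Stochastic Gradient Bandit

A state of an MDP is not visited in every episode, and its action values change during learning. We allow both features from the start.

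There are $K$ arms, a learning rate $\eta>0$, an initial parameter $\theta_0\in\mathbb R^K$, and a filtration $(\mathcal F_t)_{t\ge0}$. Write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on $\mathcal F_t$. The policy in round $t$ is

$$\pi_t(a):=e^{\theta_t(a)}/Z_t,\qquad Z_t:=\sum_{b\in[K]}e^{\theta_t(b)}.$$

The round produces an $\mathcal F_{t+1}$-measurable action $a_t\in[K]\cup\{\bot\}$ and reward $r_t\in[-R,R]$. The value $a_t=\bot$ means that the round is skipped, and in that case $r_t=0$. We assume that for all $a\in[K]$,

$$\mathbb P_t(a_t=a)=d_t\pi_t(a),\qquad \mathbb E_t\big[r_t\,\mathbb I\{a_t=a\}\big]=d_t\pi_t(a)q_t(a),\tag{1}$$

where the playing probability $d_t\in[0,1]$ and the means $q_t(a)\in[-R,R]$ are $\mathcal F_t$-measurable. The update is

$$\theta_{t+1}(a)=\theta_t(a)+\eta\, r_t\big(\mathbb I\{a_t=a\}-\pi_t(a)\big).\tag{2}$$

The usual bandit has $d_t=1$ and $q_t$ independent of $t$.

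For nonempty $U\subseteq[K]$, let $\pi_t(U)$ and $\theta_t(U)$ denote sums over $U$, and let $m_t(U):=\max_{a\in U}\theta_t(a)$. We identify an arm $a$ with the set $\{a\}$. Define

$$v_t(U):=d_t\,\pi_t(U)\big(1-\pi_t(U)\big),\qquad \Gamma_t(U):=\sum_{i<t}v_i(U),\qquad \tau_t:=\sum_{i<t}\frac{d_i}{Z_i}.$$

The increment of $\theta_t(U)$ is

$$X_t(U):=\theta_{t+1}(U)-\theta_t(U)=\eta\, r_t\big(\mathbb I\{a_t\in U\}-\pi_t(U)\big).$$

In particular $X_t([K])=0$, so the sum of all parameters is constant. We call this *conservation*. From Eq. (1),

$$|X_t(U)|\le\eta R,\qquad \mathbb E_t|X_t(U)|\le 2\eta R\,v_t(U),\tag{3}$$

$$\mathbb E_tX_t(U)=\eta\, d_t\sum_{a\in U}\sum_{b\in U^c}\pi_t(a)\pi_t(b)\big(q_t(a)-q_t(b)\big).\tag{4}$$

Now let $\emptyset\ne U\ne[K]$. We have $\pi_t(U)\ge e^{m_t(U)}/Z_t$, and likewise for $U^c$. One of these two probabilities is at least $1/2$, so

$$v_t(U)\ \ge\ \frac12\exp\big(\min\{m_t(U),m_t(U^c)\}\big)\,\frac{d_t}{Z_t}.\tag{5}$$

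We use the following standard fact, proved in Appendix A for completeness. Throughout, $O(\cdot)$, $o(\cdot)$ and "for large $t$" refer to a fixed sample path, so the implied constants may be random.

**Lemma 3.1 (Martingale Strong Law).** *Let $Y_t$ be $\mathcal F_{t+1}$-measurable and $w_t\in[0,\infty)$ be $\mathcal F_t$-measurable. Suppose $|Y_t|\le C$ and $\mathbb E_t|Y_t|\le Cw_t$ for a constant $C$, and set $W_t:=\sum_{i<t}w_i$. Then almost surely (a.s.):*

*(a) $\sum_{i<t}|Y_i|=O(1+W_t)$;*

*(b) if $W_\infty=\infty$, then $\sum_{i<t}(Y_i-\mathbb E_iY_i)=o(W_t)$.*

We apply the lemma to finitely many sequences. Once the corresponding null sets are discarded, all the arguments below are deterministic.

### 3.2 A Growth Bound and an Exploration Lemma

**Lemma 3.2 (Parameter Growth).** *Almost surely, $\max_a|\theta_t(a)|=O(1+\tau_t)$.*

*Proof.* Fix an arm $a$, and let

$$D_t:=\sum_{i<t}\mathbb I\{\theta_i(a)\le0\}\,|X_i(a)|.$$

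If $\theta_i(a)\le0$, then $v_i(a)\le d_i\pi_i(a)\le d_i/Z_i$. Hence Eq. (3) and Lemma 3.1(a), with $w_i=d_i/Z_i$, give $D_t=O(1+\tau_t)$.

A step that starts from a positive value ends above $-\eta R$, and every other step is counted in $D_t$. Therefore

$$\theta_t(a)\ge\min\{\theta_0(a),-\eta R\}-D_t.$$

This is the required lower bound for every arm, and conservation turns it into an upper bound. $\square$

**Lemma 3.3 (Bandit Exploration).** *Suppose $\sum_td_t=\infty$ a.s. Then, a.s., $\tau_\infty=\infty$ and $\Gamma_\infty(U)=\infty$ whenever $\emptyset\ne U\ne[K]$. In particular, $\sum_td_t\pi_t(a)=\infty$ for every arm $a$.*

*Proof.* If $\tau_\infty<\infty$, then $\theta_t$ is bounded by Lemma 3.2. So $Z_t$ is bounded and $\tau_\infty=\sum_td_t/Z_t=\infty$, a contradiction.

If $\Gamma_\infty(U)<\infty$, then $\theta_t(U)$ is bounded by Eq. (3) and Lemma 3.1(a), and $\theta_t(U^c)$ is bounded by conservation. A maximum is at least an average, so $m_t(U)$ and $m_t(U^c)$ are bounded below. Summing Eq. (5) and using $\tau_\infty=\infty$ gives $\Gamma_\infty(U)=\infty$, again a contradiction.

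The last claim follows from $d_t\pi_t(a)\ge v_t(a)$ when $K\ge2$, and is trivial when $K=1$. $\square$

### 3.3 Convergence Without Ranking the Arms

**Theorem 3.4 (Convergence in Bandits).** *Fix a nonempty set $\mathcal A^*\subseteq[K]$ and $\Delta>0$. Suppose that, a.s., $\sum_td_t=\infty$ and for large $t$,*

$$q_t(a)-q_t(b)\ge\Delta\qquad\text{for all }a\in\mathcal A^*,\ b\in[K]\setminus\mathcal A^*.\tag{6}$$

*Then, for any $\eta>0$ and any $\theta_0$, $\pi_t(\mathcal A^*)\to1$ a.s.*

Let $\mathcal B:=[K]\setminus\mathcal A^*$. We may assume that $\mathcal B$ is nonempty, which forces $\Delta\le2R$. Write $\Gamma_t:=\Gamma_t(\mathcal A^*)$ and $c:=\eta\Delta/K$. By Lemma 3.3, both $\tau_t$ and $\Gamma_t$ increase to infinity. We prepare the proof with one proposition for each group of arms.

**Proposition 3.5 (Optimal Parameters Rise).** *Almost surely, $m_t(\mathcal A^*)\ge c\,\Gamma_t$ for large $t$.*

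*Proof.* By Eqs. (4) and (6), $\mathbb E_tX_t(\mathcal A^*)\ge\eta\Delta\,v_t(\mathcal A^*)$ for large $t$. Eq. (3) and Lemma 3.1(b) then give $\theta_t(\mathcal A^*)\ge(\eta\Delta-o(1))\Gamma_t$. The claim follows because $m_t(\mathcal A^*)\ge\theta_t(\mathcal A^*)/|\mathcal A^*|$ and $|\mathcal A^*|<K$. $\square$

**Proposition 3.6 (Suboptimal Parameters Return).** *Almost surely, $\liminf_tm_t(\mathcal B)<\infty$.*

*Proof.* Suppose $m_t(\mathcal B)\to\infty$. Since also $m_t(\mathcal A^*)\to\infty$ and $\tau_t\to\infty$, summing Eq. (5) gives $\Gamma_t/\tau_t\to\infty$. But Proposition 3.5 and Lemma 3.2 give $c\,\Gamma_t\le m_t(\mathcal A^*)=O(1+\tau_t)$ for large $t$, a contradiction. $\square$

*Proof of Theorem 3.4.* Let $\delta:=\Delta/(4R)\le1/2$. Call round $t$ *good* if $\pi_t(\mathcal B)\le\delta$, an event in $\mathcal F_t$. If round $t$ is good and Eq. (6) holds, then for each $b\in\mathcal B$, Eq. (4) gives

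$$\mathbb E_tX_t(b)\le\eta\, d_t\pi_t(b)\big(2R\,\pi_t(\mathcal B)-\Delta\,\pi_t(\mathcal A^*)\big)\le0.\tag{7}$$

In every good round we also have $v_t(b)\le d_t\pi_t(\mathcal B)\le2v_t(\mathcal A^*)$. So Eq. (3) and Lemma 3.1(b), with $w_t=v_t(\mathcal A^*)$, give

$$M_t(b):=\sum_{i<t}\mathbb I\{i\text{ is good}\}\big(X_i(b)-\mathbb E_iX_i(b)\big)=o(\Gamma_t)\quad\text{a.s.}$$

Fix a sample path outside the null sets above. By Proposition 3.6 there is a finite $L$ with $m_n(\mathcal B)\le L$ for infinitely many $n$. Choose such an $n$ so large that, for all $t\ge n$ and $b\in\mathcal B$, Eq. (6) holds and

$$m_t(\mathcal A^*)\ge c\,\Gamma_t,\qquad \max\{L,|M_t(b)|\}\le c\,\Gamma_t/6,\qquad Ke^{-c\Gamma_t/2}\le\delta.$$

Since the path is fixed, $n$ need not be a stopping time.

We show by induction that every round $t\ge n$ is good. Suppose that rounds $n,\dots,t-1$ are good, which is vacuous for $t=n$. By Eq. (7) and $\Gamma_n\le\Gamma_t$, every $b\in\mathcal B$ satisfies

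$$\theta_t(b)\le\theta_n(b)+M_t(b)-M_n(b)\le c\,\Gamma_t/2.$$

Consequently

$$\pi_t(\mathcal B)\le Ke^{m_t(\mathcal B)-m_t(\mathcal A^*)}\le Ke^{-c\Gamma_t/2}\le\delta,\tag{8}$$

so round $t$ is good. Thus Eq. (8) holds for all $t\ge n$, and $\Gamma_t\to\infty$ gives $\pi_t(\mathcal B)\to0$. $\square$

With $d_t=1$, Theorem 3.4 contains both the stationary and the nonstationary bandit theorems of Robertson et al. (2025, Theorems 3.2 and C.4).

## 4 Reinforcement Learning

### 4.1 The MDP Setting

Consider an MDP with horizon $H$, finite state sets $\mathcal S_0,\dots,\mathcal S_{H-1}$, finite action sets $\mathcal A_s$, transition probabilities $P(s'|s,a)$, and initial distribution $\rho$ on $\mathcal S_0$. We label each state by its step, so the sets $\mathcal S_h$ are disjoint. We also add a terminal layer $\mathcal S_H$ on which all values are zero. Rewards lie in $[-R,R]$. They may be deterministic or drawn from a distribution determined by the current state and action.

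Let $V^\pi,Q^\pi$ be the value functions of a policy $\pi$, and let $V^*,Q^*$ be the optimal ones, so that $V^*(s)=\max_aQ^*(s,a)$. Put $\mathcal A_s^*:=\arg\max_{a\in\mathcal A_s}Q^*(s,a)$.

A state $s\in\mathcal S_0$ is *reachable* if $\rho(s)>0$. A state $s'\in\mathcal S_{h+1}$ is reachable if $P(s'|s,a)>0$ for some reachable $s\in\mathcal S_h$ and some $a\in\mathcal A_s$.

In episode $t$, REINFORCE follows the policy $\pi_t(a|s)\propto e^{\theta_t(s,a)}$ and observes a trajectory $(s^h,a^h,r^h)_{h<H}$. With $G^h:=\sum_{k=h}^{H-1}r^k$, it sets

$$\theta_{t+1}(s,a)=\theta_t(s,a)+\eta\,\mathbb I\{s^h=s\}\,G^h\big(\mathbb I\{a^h=a\}-\pi_t(a|s)\big),\qquad s\in\mathcal S_h,\ a\in\mathcal A_s.\tag{9}$$

Let $\mathcal F_t$ be generated by the episodes before episode $t$, and let $d_t(s):=\mathbb P_t(s^h=s)$ for $s\in\mathcal S_h$.

Each nonterminal state $s\in\mathcal S_h$ is a bandit in the sense of Section 3.1. Take $(a_t,r_t):=(a^h,G^h)$ if episode $t$ visits $s$, and $(a_t,r_t):=(\bot,0)$ otherwise. Then Eq. (9) is Eq. (2). The policy is fixed during an episode, so the Markov property gives Eq. (1) with

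$$d_t=d_t(s),\qquad q_t(a)=Q^{\pi_t}(s,a),$$

and with reward bound $HR$.

### 4.2 Exploration in RL

**Lemma 4.1 (RL Exploration).** *Almost surely, $\sum_td_t(s)=\infty$ for every reachable state $s$.*

*Proof.* We use forward induction on the step. For reachable $s\in\mathcal S_0$ we have $d_t(s)=\rho(s)>0$. For reachable $s'\in\mathcal S_{h+1}$, choose a reachable $s\in\mathcal S_h$ and an action $a$ with $P(s'|s,a)>0$. The induction hypothesis lets us apply Lemma 3.3 at $s$, so

$$\sum_td_t(s')\ge P(s'|s,a)\sum_td_t(s)\pi_t(a|s)=\infty.\qquad\square$$

### 4.3 Convergence in Finite-Horizon MDPs

**Theorem 4.2 (Convergence in RL).** *Run REINFORCE with any constant $\eta>0$ from any $\theta_0$. Almost surely, every reachable nonterminal state $s$ satisfies*

$$\pi_t(\mathcal A_s^*|s)\to1\qquad\text{and}\qquad V^{\pi_t}(s)\to V^*(s).$$

*In particular, the value converges to the optimal value at every possible initial state.*

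*Proof.* We use backward induction on the step, starting from the terminal layer, where all values are zero. Let $s\in\mathcal S_h$ be reachable, and suppose that $V^{\pi_t}\to V^*$ a.s. on the reachable states of $\mathcal S_{h+1}$. All possible successors of $s$ are reachable, so for each $a\in\mathcal A_s$,

$$Q^*(s,a)-Q^{\pi_t}(s,a)=\sum_{s'}P(s'|s,a)\big(V^*(s')-V^{\pi_t}(s')\big)\to0\quad\text{a.s.}$$

If $\mathcal A_s^*=\mathcal A_s$, then $\pi_t(\mathcal A^*_s|s)=1$. Otherwise Eq. (6) holds at $s$ for large $t$, with $\mathcal A^*=\mathcal A_s^*$ and

$$\Delta=\tfrac12\min_{b\in\mathcal A_s\setminus\mathcal A_s^*}\big(V^*(s)-Q^*(s,b)\big)>0,$$

and Lemma 4.1 and Theorem 3.4 give $\pi_t(\mathcal A_s^*|s)\to1$ a.s. In both cases,

$$V^{\pi_t}(s)=\sum_a\pi_t(a|s)Q^{\pi_t}(s,a)\to V^*(s)\quad\text{a.s.}\qquad\square$$

This proves Theorem 4.2 of Robertson et al. (2025). As in their proof, an initial state means one with $\rho(s)>0$, since the parameters of any other state in $\mathcal S_0$ are never updated. Appendix B gives the convergence rate.

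*Remark 4.3.* Theorem 4.2 also holds for $\mathcal F_t$-measurable learning rates $\eta_t\in[0,\eta]$ with $\sum_t\eta_t=\infty$ a.s. Replace $d_t$ by $\eta_td_t/\eta$ in Eq. (4), in the definitions of $v_t$ and $\tau_t$, and in all subsequent statements. Conservation and Eqs. (3)–(5) remain true, and the bandit proofs use nothing else about the update. The base case of Lemma 4.1 becomes $\sum_t\eta_t\rho(s)=\infty$.

## 5 Conclusions and Future Work

The convergence of REINFORCE at every learning rate comes down to three properties of the softmax update. The parameters have a constant sum, negative parameters move slowly, and the sum of the optimal parameters has a drift that dominates its noise. The order of the suboptimal actions plays no role.

Our guarantees hold along each sample path, and we give no bound on the time $n$ after which all rounds are good. That time can be very large, since large learning rates can cause polynomial expected regret (Baudry et al., 2025). Estimating its tail is a natural next step. Another is to find a substitute for Lemma 3.2 under function approximation, where conservation at each state generally fails.

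## A Technical Tools

We use the theorem that a martingale bounded in $L^2$ converges a.s. to a finite limit. Both that theorem and the argument below are textbook material (Williams, 1991, Chapter 12).

*Proof of Lemma 3.1.* Let $\xi_i:=Y_i-\mathbb E_iY_i$, so that $\mathbb E_i\xi_i^2\le\mathbb E_iY_i^2\le C^2w_i$. Since $W_{i+1}$ is $\mathcal F_i$-measurable, $N_t:=\sum_{i<t}\xi_i/(1+W_{i+1})$ is a martingale. It satisfies

$$\mathbb EN_t^2\le C^2\,\mathbb E\sum_{i<t}\frac{w_i}{(1+W_{i+1})^2}\le C^2\,\mathbb E\sum_{i<t}\Big(\frac1{1+W_i}-\frac1{1+W_{i+1}}\Big)\le C^2,$$

so it converges a.s. Summation by parts gives

$$\sum_{i<t}\xi_i=N_t+\sum_{i<t}w_i(N_t-N_i).$$

Because $N_t$ converges, the right side is $O(1+W_t)$, and it is $o(W_t)$ when $W_\infty=\infty$. This proves (b). For (a), apply the $O(1+W_t)$ bound to $|Y_i|$ in place of $Y_i$, and add $\sum_{i<t}\mathbb E_i|Y_i|\le CW_t$. $\square$

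## B Convergence Rate

The following recovers the rate in Theorem E.3 of Robertson et al. (2025). It is not needed for Theorem 4.2. As in their argument and that of Mei et al. (2024), the rate comes from a recursion for the cumulative probability of suboptimal actions.

**Theorem B.1 (Average Suboptimality).** *In the setting of Theorem 4.2, almost surely, every reachable $s_0\in\mathcal S_0$ satisfies*

$$\frac1T\sum_{t<T}\big(V^*(s_0)-V^{\pi_t}(s_0)\big)=O\Big(\frac{\log T}{T}\Big).$$

*Proof.* First consider the bandit of Theorem 3.4, with $\mathcal B$ nonempty. For $t\ge n$, Eq. (8) gives $\Gamma_{t+1}-\Gamma_t\le\pi_t(\mathcal B)\le Ke^{-c\Gamma_t/2}\le1$. By the mean value theorem,

$$e^{c\Gamma_{t+1}/2}-e^{c\Gamma_t/2}\le\frac c2(\Gamma_{t+1}-\Gamma_t)\,e^{c\Gamma_{t+1}/2}\le\frac c2Ke^{c/2}.$$

Summing over $t$ shows that $\Gamma_T=O(\log T)$. Every round $t\ge n$ is good, and so satisfies $d_t\pi_t(\mathcal B)\le2v_t(\mathcal A^*)$. Hence

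$$\sum_{t<T}d_t\pi_t(\mathcal B)=O(\log T).\tag{10}$$

In the MDP, $\mathbb E_t[V^*(s^h)-Q^*(s^h,a^h)]=\mathbb E_t[V^*(s^h)-r^h-V^*(s^{h+1})]$. Summing over $h<H$ gives the performance difference identity (Kakade and Langford, 2002):

$$\sum_{s\in\mathcal S_0}\rho(s)\big(V^*(s)-V^{\pi_t}(s)\big)=\sum_{h<H}\sum_{s\in\mathcal S_h}d_t(s)\sum_a\pi_t(a|s)\big(V^*(s)-Q^*(s,a)\big).$$

The contribution of a state $s$ to the right side is at most $2HR\,d_t(s)\big(1-\pi_t(\mathcal A_s^*|s)\big)$. It vanishes unless $s$ is reachable and has a suboptimal action. At each such state, the proof of Theorem 4.2 verified the hypotheses of Theorem 3.4, so Eq. (10) applies.

The sum of the right side over $t<T$ is therefore $O(\log T)$. All terms on the left are nonnegative and $\rho(s_0)>0$, so the claim follows. $\square$
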